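# Nearly Tight Certificate Lower Bounds for Sparse MAX-SAT and MAX-k-CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove nearly tight lower bounds for certifying the optimum of sparse MAX-SAT and MAX-k-CSP instances. An *r-certificate* writes the cost of an assignment, minus the optimum, as a sum of nonnegative terms, each a polynomial of degree at most $r$ restricted to a subcube. This covers general MaxSAT resolution, and all algorithms that branch on variables until a MAX-r-CSP instance remains. For $n$ variables and $cn$ clauses (constraints), we show that $2^{n(1-\mu)}$ terms can be necessary, with

- $\mu = O(\frac{\log^5 c}{c})$ for 1-certificates of MAX-2-SAT,
- $\mu = O(\frac{\log^4 c}{\sqrt c})$ for 2-certificates of MAX-3-SAT,
- $\mu = O(\frac{\log^6 (ck)}{ck^2})$ for 1-certificates of weighted MAX-k-CSP, $k\ge 2$,
- $\mu = O(\frac{\log^{4.5} (ck)}{\sqrt{ck^3}})$ for 2-certificates of weighted MAX-k-CSP, $k\ge 3$.

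The bounds hold from large constant $c$ up to $c\le n^r$ for MAX-SAT, and up to $ck^{r+1}\le n^r$ for MAX-k-CSP. In this model, all four savings of Chen and Santhanam (SAT 2015) are therefore optimal up to polylogarithmic factors.

**Keywords:** lower bound, MAX-SAT, MAX-k-CSP, MaxSAT resolution

## 1 Introduction

In MAX-SAT we are given a multiset $F$ of clauses on $n$ variables, and we minimize the number $\mathrm{cost}_F(x)$ of clauses falsified by an assignment $x$. We write $\mathrm{opt}(F)$ for the minimum. A bound of the form $\mathrm{poly}(n)\cdot 2^{n(1-\mu)}$ is said to have *savings* $\mu$. For $cn$ clauses, Chen and Santhanam [7] obtained savings $\Omega(1/c)$ in polynomial space and $\Omega(1/\sqrt c)$ in exponential space. For MAX-k-CSP they obtained $\Omega(1/(ck^2))$ and $\Omega(1/\sqrt{ck^3})$. They asked whether MAX-SAT admits savings $1/\mathrm{polylog}(c)$.

Their algorithms branch on variables until every constraint has at most $r$ variables left. The remaining instance is solved directly for $r=1$, and by Williams' algorithm [22] for $r=2$. Algebraic algorithms have since done better (see Section 1.1), so a matching lower bound has to concern a restricted model. We ask how much can be gained from better branching, from pruning, and from inference on clauses. The following definition allows all three.

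**Definition 1.** An *r-certificate* for the bound $f\ge t$, where $f:\{0,1\}^n\to\mathbb R$, is an identity
$$f(x)-t=\sum_{i=1}^{S} q_i(x)\,\mathbf 1_{C_i}(x)\qquad\text{for all }x\in\{0,1\}^n,$$
where each $C_i$ is a subcube, and each $q_i$ is a real polynomial of degree at most $r$ that is nonnegative on $C_i$. Its *size* is $S$.

The subcubes may overlap, and nothing is charged for finding the $q_i$ or for checking that they are nonnegative. The recursion trees of [7] are 1-certificates and 2-certificates. A derivation in MaxSAT resolution [5, 15] gives a 0-certificate, with no assumption that it is tree-like or regular.

Our first result shows that savings $1/c$ are nearly optimal for $r=1$, already for clauses of width two.

**Theorem 1.** *There is a constant $c_0$ such that, for $c_0\le c\le n$, some MAX-2-SAT instance $F$ with $n$ variables and at most $cn$ clauses has the following property. Every 1-certificate for $\mathrm{cost}_F\ge\mathrm{opt}(F)$ has size at least $2^{n(1-\mu)}$, for $\mu=O(\frac{\log^5c}{c})$. The same bound holds for the number of steps in a MaxSAT resolution proof of the optimum.*

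For $c=n$ the bound is $2^{n-O(\log^5 n)}$. The next result shows that even a free MAX-2-SAT oracle gives savings of only about $1/\sqrt c$.

**Theorem 2.** *There is a constant $c_0$ such that, for $c_0\le c\le n^2$, some MAX-3-SAT instance $F$ with $n$ variables and at most $cn$ clauses requires 2-certificates of size $2^{n(1-\mu)}$ for $\mathrm{cost}_F\ge\mathrm{opt}(F)$, where $\mu=O(\frac{\log^4c}{\sqrt c})$.*

More generally, for every fixed $r\ge1$, the best savings of $r$-certificates for MAX-$(r+1)$-SAT are $c^{-1/r}$, up to a factor $\mathrm{polylog}(c)$. Hence branching down to instances of a fixed width cannot give savings $1/\mathrm{polylog}(c)$, however fast those instances are solved. The lower bound persists if the certified bound may fall short of the optimum by $n/c^{1/r}$.

For weighted MAX-k-CSP, to which the algorithms of [7] also apply, we determine the dependence on $k$ as well.

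**Theorem 3.** *For every $r\ge1$ there is a constant $c_0$ with the following property. Let $k>r$ and $c\ge1$ satisfy $c_0\le ck^{r+1}\le n^r$. Then some MAX-k-CSP instance $F$ with $n$ variables, at most $cn$ constraints and weights $(ck)^{O(1)}$ requires $r$-certificates of size $2^{n(1-\mu)}$ for $\mathrm{cost}_F\ge\mathrm{opt}(F)$, where*
$$\mu=O\!\left(\frac{\log^{3+3/r}(ck)}{c^{1/r}k^{1+1/r}}\right).$$

For trees that neither prune nor infer, disjoint complete hypergraphs already give hard instances. For constant $c$, however, these have certificates of linear size. Our instances come from a probabilistic construction in two steps.

We first build a sparse polynomial of degree $r+1$ in $m\ll n$ integer variables, divided among $r+1$ parties. It comes with a signed measure that underestimates its minimum, but is almost nonnegative on products of bounded nonnegative functions of single parties. We then replace each of the $m$ variables by a short linear form in $n$ Boolean variables. The forms overlap in such a way that, on *every* subcube of dimension slightly above $m$, their joint distribution is spread out. This makes all such subcubes nearly useless, and forces a certificate to contain almost $2^n$ small ones.

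### 1.1 Related work

The algorithms of [7] improve on those of Sakai, Seto and Tamaki [20]. Alman, Chan and Williams [1] used the polynomial method to obtain randomized savings $c^{-1/3}/\mathrm{polylog}(c)$. Recent preprints give constant savings for dense MAX-k-SAT [2], and subexponential time when $k$ and $c$ are constant [16, Proposition 3.11]. Our results are not lower bounds for such algorithms. They also do not cover rules that introduce new variables or discard dominated assignments.

Lower bounds of the form $2^{(1-\varepsilon)n}$ are known for refuting $k$-CNFs, with $k$ growing as $\varepsilon\to0$. They hold for tree-like resolution [18], regular resolution [3], and a relaxation of regular resolution [4]. General MaxSAT resolution inherits $2^{\Omega(n)}$ lower bounds from resolution.

The closest work to ours is by Filmus, Mahajan, Sood and Vinyals [8]. Their SubCubeSums proofs are 0-certificates with integer coefficients and $t=1$. They showed that these simulate MaxSAT resolution, and proved $2^{\Omega(n)}$ lower bounds for Tseitin formulas, by an argument related to [10]. We know of no earlier $2^{(1-\varepsilon)n}$ lower bound for general MaxSAT resolution or for 0-certificates, at any density.

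Our first step follows the use of signed measures and lifting in lower bounds for linear programs [6, 11, 14]. In particular, the idea of writing a rectangle as a nonnegative sum of juntas is from [11, 14]. Two-party lower bounds with a linear exponent were recently proved by Pelleriti and Pokutta [17], building on Kothari and Lin [13]. We need a multiparty statement and prove it directly. In the second step, the idea of substituting sums of Boolean variables appears in [3], and that of substituting overlapping linear forms in [19].

### 1.2 Organization of the paper

Section 2 contains preliminaries. Section 3 constructs the hard polynomial and proves the lower bound for it. Section 4 turns the polynomial into MAX-SAT instances, and Section 5 into MAX-k-CSP instances. Section 6 lists open questions.

## 2 Preliminaries

Logarithms are to base 2. The integer $r\ge1$ is fixed, and implicit constants may depend on it. Expectations are over uniform distributions unless stated otherwise.

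### 2.1 MAX-SAT, MAX-k-CSP, certificates

A MAX-k-SAT instance is a multiset of clauses with at most $k$ literals each. Clauses are counted with multiplicity. A weighted MAX-k-CSP instance is a list of Boolean functions of at most $k$ variables each, with positive integer weights. Its cost is the total weight of the violated constraints.

There are two basic sources of certificates.

*Branching.* Suppose a decision tree has $S$ leaves, and at each leaf every constraint depends on at most $r$ free variables. At each leaf, $\mathrm{cost}_F-\mathrm{opt}(F)$ is a nonnegative polynomial of degree at most $r$. So the tree is an $r$-certificate of size $S$. More generally, if each leaf is pruned by a bound that has an $r$-certificate of size $S'$, we get an $r$-certificate of size $SS'$.

*MaxSAT resolution.* A step of this system replaces at most two clauses by $O(n)$ clauses without changing the cost function. This remains true with weights and with weakening. A proof of $\mathrm{cost}_F\ge t$ ends with empty clauses of total weight $t$. Each other clause in the final multiset is falsified on a subcube. So a proof with $\ell$ steps gives a 0-certificate of size $|F|+O(n\ell)$, as observed in [8].

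The next lemma bounds how much the terms of a certificate can overlap. Write $\|q\|_C=\max_{x\in C}|q(x)|$.

**Lemma 1.** *For a certificate as in Definition 1 and every $x$,*
$$\sum_i\|q_i\|_{C_i}\mathbf 1_{C_i}(x)\le (n+1)^{2r}\max(f-t).$$

*Proof.* Let $B$ be the Hamming ball of radius $r$ around $x$, so $|B|\le(n+1)^r$. Suppose $x\in C_i$. On $C_i$, write $q_i$ as a multilinear polynomial in the bits that indicate which coordinates differ from $x$. It has at most $(n+1)^r$ coefficients. By Möbius inversion, each is a signed sum of values of $q_i$ at distinct points of $B\cap C_i$. These values are nonnegative, so
$$\|q_i\|_{C_i}\le(n+1)^r\sum_{x'\in B}q_i(x')\mathbf 1_{C_i}(x').$$
Summing over $i$ gives the lemma. □

### 2.2 Hard systems of parity equations

For $z\in\{\pm1\}^N$ and $R\subseteq[N]$, let $\chi_R(z)=\prod_{i\in R}z_i$. For $D=\sum_R\widehat D(R)\chi_R$, let $D_T=\sum_{R\subseteq T}\widehat D(R)\chi_R$. The following is the only external result used in our lower bounds.

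**Lemma 2 ([12, 21]).** *There are an integer $\Delta$ and a constant $\rho>0$ such that, for all large $N$, there are $\Delta N$ equations $\chi_e(z)=\pm1$ with $|e|=3$, and a function $D:\{\pm1\}^N\to\mathbb R$, with the following properties. Here $\mathrm{viol}(z)$ is the number of equations violated by $z$.*

1. *$\mathrm{viol}(z)\ge N$ for every $z$.*
2. *$\mathbf E[D]=1$, $\mathbf E[D\cdot\mathrm{viol}]=0$, and $|D|\le2^N$.*
3. *$D_T\ge0$ whenever $|T|\le\rho N$.*

This is the linear sum-of-squares degree bound for random 3-XOR. That bound gives a pseudo-expectation $\tilde{\mathbf E}$ of degree $\Omega(N)$ satisfying all the equations, and we take $D=\sum_{|R|\le\rho N}\tilde{\mathbf E}[\chi_R]\chi_R$.

## 3 A hard sparse polynomial

Throughout this section $s=r+1$, and $N$ is sufficiently large.

### 3.1 Sharing the variables among $r+1$ parties

A *table* is an element of $\{\pm1\}^L$, and a *pointer* is an element of $[L]$. For tables $a=(a_1,\dots,a_N)$ and pointers $j=(j_1,\dots,j_N)$, write $a[j]=(a_1(j_1),\dots,a_N(j_N))$.

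**Lemma 3.** *Let $\alpha:(\{\pm1\}^L)^N\to\mathbb R_{\ge0}$. There are functions $J_{j,T}:\{\pm1\}^N\to\mathbb R_{\ge0}$, for $j\in[L]^N$ and $T\subseteq[N]$, such that $J_{j,T}$ depends only on the coordinates in $T$, and for every $\zeta\in\{\pm1\}^N$,*
$$\mathbf E_a\big[\alpha(a)\mid a[j]=\zeta\big]=\sum_TJ_{j,T}(\zeta),\qquad \mathbf E_j\big[J_{j,T}(\zeta)^2\big]\le(4/L)^{|T|}\,\mathbf E[\alpha^2].$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Write $a=(a_1,a')$, and put
$$g(a')=\mathbf E_{a_1}[\alpha(a_1,a')],\qquad g_l(a')=\mathbf E_{a_1}[\alpha(a_1,a')\,a_1(l)]\quad(l\in[L]).$$
For $b=\pm1$,
$$\mathbf E_{a_1}[\alpha\mid a_1(l)=b]=g+bg_l=\big(g-|g_l|\big)+\big(|g_l|+bg_l\big).$$
Call the two summands $\alpha_l$ and $\alpha_{l,b}$. Both are nonnegative functions of $a'$. Since $\alpha_l\le g$, we have $\mathbf E[\alpha_l^2]\le\mathbf E[\alpha^2]$. Bessel's inequality gives $\sum_lg_l^2\le\mathbf E_{a_1}[\alpha^2]$. Since $\alpha_{l,b}\le2|g_l|$, we get $\mathbf E_l\mathbf E[\alpha_{l,b}^2]\le(4/L)\mathbf E[\alpha^2]$.

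Apply the induction hypothesis to each of these functions. For $1\notin T$, let $J_{j,T}(\zeta)$ be the term for $T$ in the decomposition of $\alpha_{j_1}$. For $1\in T$, let it be the term for $T\setminus\{1\}$ in the decomposition of $\alpha_{j_1,\zeta_1}$. The identity follows. The inequality follows by averaging first over $j_2,\dots,j_N$ and then over $j_1$. □

Fix the constant $L=4\cdot2^{\lceil8s/\rho\rceil}$, and let $\Sigma=\{\pm1\}^L\times[L]$. There are $s$ parties, indexed cyclically. Party $p$ holds a string $\sigma^p=(a^p,j^p)\in\Sigma^N$. Its tables are read at the pointers of the next party. For $\sigma=(\sigma^1,\dots,\sigma^s)$, define
$$\zeta^p=a^p[j^{p+1}],\qquad z(\sigma)=\zeta^1\zeta^2\cdots\zeta^s,$$
where the product is coordinatewise. If $\sigma$ is uniform, so is $z(\sigma)$.

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_s:\Sigma^N\to[0,1]$. Let $Q:(\Sigma^N)^s\to[0,1]$ be a sum $Q_1+\dots+Q_s$ of real functions, where $Q_p$ does not depend on $\sigma^p$. Then*
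$$\mathbf E_\sigma\Big[D(z(\sigma))\,Q(\sigma)\prod_p\alpha_p(\sigma^p)\Big]\ge-2^{-N}.$$

*Proof.* Fix all the pointers. Apply Lemma 3 to $\alpha_p(\cdot,j^p)$, and let $J_{p,T}$ be the functions it gives for the pointers $j^{p+1}$. Define
$$\alpha_{p,T}=\alpha_p\cdot\frac{J_{p,T}(\zeta^p)}{\sum_{T'}J_{p,T'}(\zeta^p)}.$$
If the denominator is zero then so is $\alpha_p$, and we set $\alpha_{p,T}=0$. Thus $\alpha_p=\sum_T\alpha_{p,T}$ and $\mathbf E_{a^p}[\alpha_{p,T}\mid\zeta^p]=J_{p,T}(\zeta^p)$. Expand $\prod_p\alpha_p$ as a sum over tuples $(T_1,\dots,T_s)$.

First suppose that $|T_p|\le\rho N/s$ for all $p$, and let $T=\bigcup_pT_p$. For $R\not\subseteq T$ and every $p$,
$$\mathbf E_{a^p}[\chi_R(\zeta^p)\alpha_{p,T_p}]=\mathbf E[\chi_RJ_{p,T_p}]=0.$$
With the pointers fixed, $\chi_R(\zeta^p)$ and $\alpha_{p,T_p}$ are the only factors of $\chi_R(z)\,Q_p\prod_{p'}\alpha_{p',T_{p'}}$ that depend on $a^p$. So this product has mean zero. Summing over $p$ and $R$ gives
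$$\mathbf E\Big[D(z)\,Q\prod_p\alpha_{p,T_p}\Big]=\mathbf E\Big[D_T(z)\,Q\prod_p\alpha_{p,T_p}\Big]\ge0,$$
where the inequality is by Lemma 2(3).

For the other tuples we also average over the pointers. Since $s\ge2$, the pointers $j^{p+1}$ are independent of $j^p$. Lemma 3 and Cauchy–Schwarz give $\mathbf E[\alpha_{p,T}]\le(2/\sqrt L)^{|T|}$, which is at most $2^{-4N}$ when $|T|>\rho N/s$. The total contribution of these tuples therefore has absolute value at most
$$2^N\sum_p\sum_{|T|>\rho N/s}\mathbf E[\alpha_{p,T}]\le s\,2^{-2N}\le2^{-N}.\qquad\square$$

### 3.2 Sparse linear forms

Let $A$ be an integer $m\times n$ matrix with columns $A_1,\dots,A_n$. For $U\subseteq[n]$, let $P_U$ be the distribution on $\mathbb Z_M^m$ of $\sum_{j\in U}x_jA_j$, where the $x_j$ are independent uniform bits. Convolution is $(g*g')(y)=\sum_\xi g(y-\xi)g'(\xi)$.

The next lemma bounds $P_U$ on each unit cube by a weighted average of $P_U$. It is important that the weights $\varphi$ do not depend on $U$.

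**Lemma 5.** *For every $\delta\in(0,1)$ there is $d_1$ with the following property. Let $d\ge d_1$, $\frac n{2d}\le m\le\frac nd$ and $m\ge d_1\log^2d$. Then there are a power of two $M=\Theta_\delta(d\log^2d)$, a nonnegative integer $m\times n$ matrix $A$ with row sums at most $M-2$, and a probability distribution $\varphi$ on $\mathbb Z_M^m$, such that*
$$P_U(\eta+v)\le2^{\delta m}\,(P_U*\varphi)(\eta)$$
*for all $U$ of size at least $u:=24m\log M$, all $\eta\in\mathbb Z_M^m$, and all $v\in\{0,1\}^m$.*

*Proof.* Let $\gamma=\delta/8$, and fix a power of two $W\ge2$ with $\frac{W+1}{W-1}(1+\frac{4\pi}W)\le1+\gamma$. Put
$$h=\Big\lfloor\frac{\delta m}{80\log^2d}\Big\rfloor,\qquad\ell=\lceil8\log(4d)\rceil.$$
For large $d_1$ we have $h\ge1$. Let $M$ be the least power of two with $M\ge2W^2n/h+2$. Then $M=\Theta_\delta(d\log^2d)$.

Let $\omega=e^{2\pi\sqrt{-1}/M}$ and $\widehat g(\theta)=\sum_yg(y)\omega^{-\langle\theta,y\rangle}$. Identify $\mathbb Z_M$ with the integers in $(-M/2,M/2]$. Call a coordinate $\theta_i$ *large* if $|\theta_i|>M/W^2$. Call $\theta\in\mathbb Z_M^m$ *heavy* if it has at least $h$ large coordinates.

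*Claim.* There is a matrix $A$ with row sums at most $M-2$ such that, for every $U$ with $|U|\ge u$, some set $I$ of at most $(\ell-1)h$ rows has the following property: $|\widehat{P_U}(\theta)|\le M^{-m}$ for every heavy $\theta$ that vanishes on $I$.

*Proof.* We have $|\widehat{P_U}(\theta)|^2=\prod_{j\in U}\cos^2(\pi\langle\theta,A_j\rangle/M)$, so it suffices to consider $|U|=u$. Choose the entries of $A$ independently. Each is $0$ with probability $1-1/h$, and is otherwise uniform in $\{1,\dots,W^2\}$.

For large $\theta_i$, summing a geometric series gives
$$\Big|\frac1{W^2}\sum_{l=1}^{W^2}\omega^{l\theta_i}\Big|\le\frac{M}{2W^2|\theta_i|}\le\frac12,$$
and hence $|\mathbf E[\omega^{\theta_iA_{ij}}]|\le1-\frac1{2h}$. For heavy $\theta$, let $I(\theta)$ consist of its first $h$ large coordinates. Average over the entries of $A_j$ in the rows $I(\theta)$, with the other entries fixed arbitrarily. This gives
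$$\mathbf E\big[\cos^2(\pi\langle\theta,A_j\rangle/M)\big]\le\frac12+\frac12\Big(1-\frac1{2h}\Big)^h\le\frac{1+e^{-1/2}}2\le2^{-1/4}.\tag{1}$$

A *chain* is a sequence of heavy vectors $\theta^1,\theta^2,\dots$ in which each $\theta^i$ vanishes on $I(\theta^1)\cup\dots\cup I(\theta^{i-1})$. For a fixed chain of length $\ell$,
$$\mathbf E\prod_{i=1}^\ell\cos^2(\pi\langle\theta^i,A_j\rangle/M)\le2^{-\ell/4}.$$
Indeed, only the first factor depends on the rows $I(\theta^1)$, so we can remove it by (1). Of the remaining factors, only the second depends on the rows $I(\theta^2)$, and so on.

Call a chain *bad for $U$* if all its members satisfy $|\widehat{P_U}(\theta^i)|>M^{-m}$. The columns are independent. By Markov's inequality, a fixed chain of length $\ell$ is bad for a fixed $U$ with probability at most $M^{2\ell m}2^{-\ell u/4}$. There are at most $M^{\ell m}$ such chains and at most $(en/u)^u\le d^u$ sets $U$. So some $U$ has a bad chain of length $\ell$ with probability at most
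$$d^uM^{3\ell m}2^{-\ell u/4}=d^u2^{-\ell u/8}\le4^{-u}<2^{-m}.$$

Each row independently has at most $2n/h$ nonzero entries with probability at least $1/2$. So all row sums are at most $M-2$ with probability at least $2^{-m}$. Hence some $A$ has such row sums and no bad chain of length $\ell$.

Given $U$, take a longest bad chain, possibly empty, and let $I$ be the union of its sets $I(\theta^i)$. A vector contradicting the claim would extend this chain. □

Fix this $A$. We next construct $\varphi$ from the de la Vallée Poussin kernel.

For an integer $l\le M/2$, define functions on $\mathbb Z_M$ by $w_l(y)=M^{-1/2}\sum_{i=0}^{l-1}\omega^{iy}$ and $g_l=|w_l|^2$. Then $\widehat{g_l}(\theta)=\max(l-|\theta|,0)$. By Parseval, $\|w_l\|_2=\sqrt l$ and $\|w_l(\cdot+1)-w_l\|_2\le\sqrt l\cdot2\pi l/M$. Using Cauchy–Schwarz,
$$\sum_yg_l(y)=l,\qquad\sum_y|g_l(y+1)-g_l(y)|\le4\pi l^2/M.$$
Let $B=M/W$, $b=M/W^2$, and $\kappa=(g_B-g_b)/(B-b)$. Then $0\le\widehat\kappa\le1$, and $\widehat\kappa(\theta)=1$ unless $\theta$ is large. The function $\kappa^*(y)=\max(|\kappa(y)|,|\kappa(y+1)|)$ satisfies
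$$\sum_y\kappa^*(y)\le\frac{B+b}{B-b}\Big(1+\frac{4\pi B}M\Big)\le1+\gamma.$$
Let $\varphi_1$ be the distribution on $\mathbb Z_M$ proportional to $\kappa^*+\gamma/M$. Then, pointwise,
$$\kappa^*\le(1+2\gamma)\varphi_1,\qquad1\le(M/\gamma)(1+2\gamma)\varphi_1.\tag{2}$$
Let $\varphi$ be the average of $\varphi_1^{\otimes m}$ and the uniform distribution on $\mathbb Z_M^m$.

Now fix $U$, and take $I$ from the claim. Let $\Phi$ be the indicator of the vectors that vanish outside $I$, and let
$$\Psi(y)=\sum_{\substack{T\subseteq[m]\setminus I\\|T|<h}}\ \prod_{i\in T}\big(\mathbf 1[y_i=0]-\kappa(y_i)\big)\prod_{i\notin I\cup T}\kappa(y_i).$$
Both $\widehat\Phi(\theta)$ and $\widehat\Psi(\theta)$ are zero unless $\theta$ vanishes on $I$. If it does, then $\widehat\Phi(\theta)=M^{|I|}$ and $\widehat\Psi(\theta)=M^{|I|}\psi(\theta)$. Here $\psi(\theta)$ is the probability of fewer than $h$ successes in independent trials with success probabilities $1-\widehat\kappa(\theta_i)$, $i\notin I$.

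So $0\le\psi\le1$, and $\psi(\theta)=1$ unless $\theta$ is heavy. By the claim, $|(1-\psi(\theta))\widehat{P_U}(\theta)|\le M^{-m}$ for each of the $M^{m-|I|}$ vectors $\theta$ that vanish on $I$. Since $\Phi\ge0$ and $\Phi(0)=1$, Fourier inversion gives, pointwise,
$$P_U\le P_U*\Phi\le P_U*\Psi+M^{-m}.\tag{3}$$

The function $\mathbf 1[y=0]-\kappa(y)$ has absolute value at most 1, because its Fourier transform lies in $[0,1]$. Apply the second bound of (2) in the at most $\ell h$ coordinates of $I\cup T$, and the first bound in the others. For all $\xi\in\mathbb Z_M^m$ and $v\in\{0,1\}^m$ we get
$$|\Psi(\xi+v)|\le\Lambda\,\varphi_1^{\otimes m}(\xi),\qquad\Lambda=(em/h)^h(M/\gamma)^{\ell h}(1+2\gamma)^m.$$
The convolution of $P_U$ with the uniform distribution is the constant $M^{-m}$. So (3) yields $P_U(\eta+v)\le2\Lambda\,(P_U*\varphi)(\eta)$.

Finally, for large $d_1$ we have $em/h\le d$, $M/\gamma\le d^2$ and $\ell\le9\log d$. Therefore
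$$\log(2\Lambda)\le1+19h\log^2d+\delta m/2\le\delta m.\qquad\square$$

### 3.3 The polynomial

We encode each $\sigma^p$ in unary, using two kinds of coordinates.

- For $i\in[N]$ and $b\in\Sigma$, the coordinate $(p,i,b)$ indicates that $\sigma^p_i=b$.
- For each equation $e$ and $\tau\in\Sigma^e$, the coordinate $(p,e,\tau)$ indicates that $\sigma^p$ equals $\tau$ on the three positions of $e$.

In total there are $m=\beta N$ coordinates, where $\beta=s(|\Sigma|+\Delta|\Sigma|^3)$ is a constant. Let $\mathrm{enc}_p(\sigma^p)\in\{0,1\}^m$ be the encoding of $\sigma^p$, with zeros in the coordinates of the other parties. Let $\mathrm{enc}(\sigma)=\sum_p\mathrm{enc}_p(\sigma^p)$.

Let $d_0$ be a large constant, and suppose that
$$d_0\le d\le\frac n{d_0\log^2n}.\tag{4}$$
Put $N=\lfloor n/(\beta d)\rfloor$, so that $N=\Omega(d_0\log^2n)$. Apply Lemma 5 with $\delta=1/(2s\beta)$ to obtain $M$, $A$, $\varphi$ and $u$. Keep only the first $n'=n-m\log M$ columns of $A$. This preserves the conclusions of the lemma.

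For each equation $e$, define two polynomials in $y\in\mathbb Z^m$:
$$H_e=\sum_p\Big[\sum_\tau y_{p,e,\tau}(y_{p,e,\tau}-1)+\Big(\sum_\tau y_{p,e,\tau}-1\Big)^2+\sum_{i\in e}\sum_{b\in\Sigma}\Big(y_{p,i,b}-\sum_{\tau:\tau_i=b}y_{p,e,\tau}\Big)^2\Big],$$
$$V_e=\sum_{(\tau^1,\dots,\tau^s)}\ \prod_py_{p,e,\tau^p}.$$
A tuple $(\tau^1,\dots,\tau^s)$ determines $z$ on the positions of $e$. The sum in $V_e$ is over the tuples for which the equation is violated. Let
$$G=\sum_e\big(V_e+3|\Sigma|^{3s}M^{r-1}H_e\big).$$

**Lemma 6.** *For every $\sigma$ we have $G(\mathrm{enc}(\sigma))=\mathrm{viol}(z(\sigma))$. For every $y\in\mathbb Z^m$ with $\|y\|_\infty\le M$ we have $G(y)\ge N$.*

*Proof.* The first statement is immediate. For the second, define $\sigma$ from $y$ as follows. If $(y_{p,i,b})_{b\in\Sigma}$ is a standard basis vector, let $\sigma^p_i$ be the symbol it indicates. Otherwise choose $\sigma^p_i$ arbitrarily. By Lemma 2(1), it suffices to show that the summand of $G$ for $e$ is at least the indicator that $z(\sigma)$ violates $e$.

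Every summand of $H_e(y)$ is a nonnegative integer. If $H_e(y)=0$, then $y$ agrees with $\mathrm{enc}(\sigma)$ on all coordinates $(p,e,\tau)$. In this case $V_e(y)$ equals the indicator.

Suppose $H_e(y)\ge1$, and consider a negative product in $V_e(y)$. It has a factor $y_*\notin\{0,1\}$ whose absolute value is largest among its factors. Since $y_*^2\le2y_*(y_*-1)\le2H_e(y)$, the product is at least $-|y_*|^{r+1}\ge-2M^{r-1}H_e(y)$. There are at most $|\Sigma|^{3s}$ products. So the summand for $e$ is at least $H_e(y)\ge1$. □

The Boolean variables of our polynomial are $x\in\{0,1\}^{n'}$ and the $m\log M$ binary digits of a vector $w\in\{0,\dots,M-1\}^m$. There are $n$ of them. With $\vec 1$ the all-ones vector, define
$$y(x,w)=Ax+\vec1-w,\qquad f(x,w)=G(y(x,w)).$$
Every coordinate of $y(x,w)$ lies in $[2-M,M-1]$, so $f\ge N$ by Lemma 6.

Each coordinate of $y(x,w)$ is an affine form whose coefficients have total absolute value at most $2M$. Hence $f$, written as a multilinear polynomial, has degree at most $r+1$ and integer coefficients of total absolute value
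$$\|f\|_1=O(NM^{r+1}).\tag{5}$$
In particular, $\max f\le n^{O(1)}$.

### 3.4 The lower bound

Although $f\ge N$, even the bound $f\ge1$ is hard to certify.

**Theorem 4.** *Assume (4). For every $t\ge1$, every $r$-certificate for $f\ge t$ has size at least $2^{n(1-O(\frac{\log d}d))}$.*

*Proof.* Take a certificate of size $S$, and split each term according to the value of $w$. This gives a certificate with at most $SM^m$ terms, in each of which $w$ is fixed.

Define a linear functional on functions $g(x,w)$ by
$$\nu(g)=\mathbf E_{x,\sigma}\Big[D(z(\sigma))\;g\big(x,\ Ax+\vec1-\mathrm{enc}(\sigma)\big)\Big].$$
The second argument of $g$ lies in $\{0,\dots,M-1\}^m$, and it is the unique $w$ with $y(x,w)=\mathrm{enc}(\sigma)$. By Lemmas 2 and 6,
$$\nu(f-t)=\mathbf E[D\cdot\mathrm{viol}]-t\le-1.\tag{6}$$

Let $\varphi^{*s}$ be the $s$-fold convolution of $\varphi$, and put
$$\lambda(x,w)=2^{-n'}\varphi^{*s}\big(-y(x,w)\bmod M\big).$$
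For fixed $x$, the map $w\mapsto y(x,w)\bmod M$ is a bijection onto $\mathbb Z_M^m$. So $\lambda$ is a probability distribution.

*Claim.* If the subcube of a term $q\mathbf 1_C$ has dimension at least $su$, then $\nu(q\mathbf 1_C)\ge-2^{-N/2}\,\|q\|_C\,\lambda(C)$.

*Proof.* Partition the free variables of $C$ into sets $U_1,\dots,U_s$, each of size at least $u$. Let $X$ be a uniform point of $C$, and let $\xi_p=\sum_{j\in U_p}X_jA_j$. The $\xi_p$ are independent, and $y(X)=\xi_0+\xi_1+\dots+\xi_s$ for a constant vector $\xi_0$. We have
$$\nu(q\mathbf 1_C)=\frac{|C|}{2^{n'}}\,\mathbf E_{\sigma,X}\Big[D(z(\sigma))\,q(X)\,\mathbf 1[y(X)=\mathrm{enc}(\sigma)]\Big].$$
The coordinates of $y(X)-\mathrm{enc}(\sigma)$ have absolute value below $M$. So we may read the equality in $\mathbb Z_M^m$, and we work there from now on. Then
$$\mathbf 1[y(X)=\mathrm{enc}(\sigma)]=\sum_{\eta_1+\dots+\eta_s=-\xi_0}\ \prod_p\mathbf 1\big[\xi_p=\eta_p+\mathrm{enc}_p(\sigma^p)\big].$$

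Fix $\eta=(\eta_1,\dots,\eta_s)$. Let $\alpha_p(\sigma^p)$ be the probability of the $p$-th event in this product. By Lemma 5,
$$\alpha_p\le2^{\delta m}(P_{U_p}*\varphi)(\eta_p).$$
Let $Q(\sigma)$ be the mean of $q(X)$ when the blocks $X_{U_p}$ are chosen independently, each conditioned on its event. If an event is empty, we leave that block uniform. The contribution of $\eta$ to the expectation above is then $\mathbf E_\sigma[D(z(\sigma))\,Q\prod_p\alpha_p]$.

We have $0\le Q\le\|q\|_C$. Each monomial of $q$ has degree at most $r<s$, so it avoids some block $U_p$. Its mean then does not depend on $\sigma^p$. So Lemma 4 applies after rescaling, and the contribution of $\eta$ is at least
$$-2^{-N}\,\|q\|_C\;2^{s\delta m}\prod_p(P_{U_p}*\varphi)(\eta_p).$$
Here $s\delta m=N/2$. Summed over $\eta$, the last product becomes
$$(P_{U_1}*\dots*P_{U_s}*\varphi^{*s})(-\xi_0)=\mathbf E_X\big[\varphi^{*s}(-y(X))\big]=\frac{2^{n'}}{|C|}\,\lambda(C).$$
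This proves the claim. □

Average the inequality of Lemma 1 under $\lambda$. Together with the claim, this shows that the terms of dimension at least $su$ contribute at least
$$-2^{-N/2}(n+1)^{2r}\max f\ge-\tfrac12$$
to $\nu(f-t)$, where we used $N=\Omega(d_0\log^2n)$. By (6), the other terms contribute at most $-\frac12$.

Each of these other terms is bounded by $\max f$, and is nonzero for at most $2^{su}$ values of $x$. Since $|D|\le2^N$,
$$SM^m\cdot2^{N+su-n'}\max f\ge\tfrac12.$$
Therefore
$$\log S\ge n-2m\log M-su-N-O(\log n)=n-O(m\log M).$$
The theorem follows, because $m\le n/d$ and $\log M=O(\log d)$. □

## 4 MAX-SAT and MAX-k-SAT

It remains to express $f$ by few clauses.

**Theorem 5.** *For every $r\ge1$ there is a constant $c_0$ with the following property. For $c_0\le c\le n^r$, there is a MAX-$(r+1)$-SAT instance $F$ with $n$ variables and at most $cn$ clauses such that, for all $t\ge\mathrm{opt}(F)-n/c^{1/r}$, every $r$-certificate for $\mathrm{cost}_F\ge t$ has size at least $2^{n(1-\mu)}$, where*
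$$\mu=O\!\left(\frac{\log^{3+2/r}c}{c^{1/r}}\right).$$

*Proof.* Let $d=\varepsilon c^{1/r}/\log^{2+2/r}c$ for a small constant $\varepsilon>0$. If $c_0$ is large enough in terms of $\varepsilon$ and $r$, then (4) holds. Let $f$ be the resulting polynomial.

A monomial $x_1\cdots x_l$ is the cost of the clause $\bar x_1\vee\dots\vee\bar x_l$. Its negative is, up to a constant, the cost of $l$ clauses of width at most $l$:
$$-x_1\cdots x_l=-1+\sum_{i=1}^lx_1\cdots x_{i-1}(1-x_i).$$
Repeat these clauses according to the coefficients of $f$. We get an instance $F$ with $\mathrm{cost}_F=f+t_0$ for some constant $t_0$. By (5), its number of clauses is
$$O(NM^{r+1})=O(n\,d^r\log^{2r+2}d)=O(\varepsilon^rcn),$$
which is at most $cn$ for small $\varepsilon$.

We have $\mathrm{opt}(F)\ge N+t_0$. Since $N=\Theta(n/d)$, we also have $N-1\ge n/c^{1/r}$ for large $c_0$. So a certificate for $\mathrm{cost}_F\ge t$ is a certificate for $f\ge t-t_0$, where $t-t_0\ge1$. Theorem 4 gives the bound. □

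*Proof of Theorems 1 and 2.* The bounds on certificates are the cases $r=1$ and $r=2$ of Theorem 5. For $r=1$, a MaxSAT resolution proof with $\ell$ steps gives a 0-certificate, and hence a 1-certificate, of size at most $n^2+O(n\ell)$. The polynomial loss is absorbed in $\mu$, because $n\log^5c/c\ge\log n$ for $c_0\le c\le n$. □

## 5 MAX-k-CSP

We first record the matching upper bound. It corresponds to [7, Theorem 7], and we include a short proof for completeness. With $k=r+1$, it also shows that Theorem 5 is tight up to the logarithmic factor.

**Lemma 7.** *Let $k>r$, $c\ge1$ and $p=(ck^{r+1})^{-1/r}$. Every weighted MAX-k-CSP instance $F$ with $n$ variables and at most $cn$ constraints has an $r$-certificate for $\mathrm{cost}_F\ge\mathrm{opt}(F)$ of size at most $2^{n(1-p/2)}$.*

*Proof.* Put each variable into a set $U$ independently with probability $p$. The expected number of $(r+1)$-subsets of $U$ that lie within a single constraint is at most $cn\binom k{r+1}p^{r+1}\le pn/2$. Delete one variable from each such subset. For some outcome, at least $pn/2$ variables remain in $U$. Branch on all variables outside $U$. At every leaf, each constraint has at most $r$ free variables. □

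For the lower bound, we pack many monomials of $f$ into each constraint.

**Theorem 6 (Theorem 3 restated).** *Let $k>r$ and $c\ge1$ satisfy $c_0\le ck^{r+1}\le n^r$, for a large constant $c_0=c_0(r)$. Some MAX-k-CSP instance $F$ with $n$ variables, at most $cn$ constraints and weights $(ck)^{O(1)}$ requires $r$-certificates of size $2^{n(1-\mu)}$ for $\mathrm{cost}_F\ge\mathrm{opt}(F)$, where $\mu=O\big(\log^{3+3/r}(ck)/(ck^{r+1})^{1/r}\big)$.*

*Proof.* Let $c'=ck^{r+1}$ and $d=\varepsilon(c')^{1/r}/\log^{2+3/r}c'$, for a small constant $\varepsilon>0$. For large $c_0$, condition (4) holds, and $M\ge(c')^{1/(r+1)}\ge k$.

The polynomial $G$ is a sum of $O(N)$ monomials in $y$, each of degree at most $s$ and with an integer coefficient of size $O(M^{r-1})$. Each coordinate of $y(x,w)$ involves at most $2M$ variables. Write it as a sum of $O(M/k)$ integer affine forms, each on at most $\lfloor k/s\rfloor$ variables.

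Multiplying out expresses $f$ as a sum of $O(N(M/k)^{r+1})$ integer-valued functions. Each depends on at most $k$ variables and has absolute value $M^{O(1)}$. Subtract from each function its minimum, and write the result in binary. For the $i$-th digit, introduce a constraint of weight $2^i$ that is violated exactly when this digit is 1.

The resulting instance $F$ has weights $(ck)^{O(1)}$, and $\mathrm{cost}_F-f$ is constant. Its number of constraints is
$$O\big(N(M/k)^{r+1}\log M\big)=O\big(n\,d^r\log^{2r+3}d\,/\,k^{r+1}\big)=O(\varepsilon^rcn),$$
which is at most $cn$ for small $\varepsilon$. Since $\min f\ge1$, Theorem 4 applies and gives the bound. □

## 6 Open questions

The exact logarithmic factors remain open. For MAX-2-SAT and large constant $c$, at least one is needed: the separators used by Golovnev and Kutzkov [9] give 0-certificates with savings $\Omega(\log c/c)$. Is this the right answer?

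Our proof uses that the multipliers $q_i$ have smaller degree than the instance. Does Theorem 1 remain true when squares of low-degree polynomials are also allowed as multipliers? This would cover branch-and-bound for MAX-2-SAT with semidefinite bounds, and the methods of [13, 17] may help. Finally, we do not know an explicit construction of the matrix in Lemma 5.
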